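# Contrasts of Focused Estimators in Partially Linear Single-index Models: The Price of Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Focused model averaging gives each parameter of interest its own weights, so the difference of two estimates need not equal the estimate of the difference. This paper asks how accurate such differences can be. We work in the Gaussian limit of the locally misspecified partially linear single-index model with $q$ uncertain coefficients. The foci are linear combinations of these coefficients, and risk is measured relative to the full model.

For every $q\ge2$, differences of estimates based on the focused information criterion (FIC), selected or smoothed, have unbounded risk. Among all procedures with risk at most $\rho<1$ under the narrow model, the smallest worst-case risk of a difference is asymptotic to $c(\rho)\sqrt{2q}$ as $q\to\infty$. We identify $c(\rho)$ and attain it with logistic weights that ignore the focus. The same bound holds for a single focus under any focus-free weights, whereas focus-dependent weights achieve the same gain with risk bounded in $q$. We also characterize how much additivity must be given up to keep that risk bounded.

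**Keywords:** Coherence; Contrast; Focused information criterion (FIC); Frequentist model averaging; Local misspecification; Minimax risk

## 1 Introduction

The partially linear single-index model (PLSIM) lets one group of covariates act linearly and another act through an unknown function of an index. Carroll et al. (1997) and Liang et al. (2010) studied its estimation when the covariates are given. When some are in doubt, the FIC of Claeskens and Hjort (2003) and the model averages of Hjort and Claeskens (2003) let the choice of submodel depend on the parameter of interest, called the focus. Zhang and Liang (2011) developed this approach for generalized additive partial linear models, and Yu, Thurston, Hauser and Liang (2013) for the PLSIM. Claeskens and Hjort (2026) give a recent survey.

This theory treats one focus at a time, but the application in Yu et al. (2013) involves two. To explore the effect of a phthalate on sperm concentration, they predict the outcome at two exposure levels. FIC selects a different submodel for each prediction, and neither submodel contains the exposure. Yet the two predictions differ by more than the effect estimated from the full model. We ask whether better weights could prevent this, and at what cost.

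The closest earlier work concerns shrinkage. For one parameter, the balance between doing well at a point and controlling the maximum risk was studied by Hodges and Lehmann (1952), Bickel (1983) and Armstrong, Kline and Sun (2025). For several parameters, Claeskens and Hjort (2008) and Hansen (2016) considered risk averaged over foci. A small average can conceal a large maximum: one component of the $q$-dimensional James–Stein estimator can have risk about $q/4$ (Efron and Morris, 1972; Rao and Shinozaki, 1978). Efron and Morris limited the risk of each coordinate, which does not limit that of every linear combination. To our knowledge, neither the optimal bound over all linear combinations nor the risk of subtracting focused estimates has been determined.

We solve both problems, in the limit experiment and as $q\to\infty$, and they have the same answer. For a prescribed gain under the narrow model, the best worst-case risk is of order $\sqrt q$, and we find the constant. This proves that focusing achieves something no focus-free procedure can, whether it uses AIC, BIC, Mallows or Bayesian weights. It also proves that the advantage is lost entirely when estimates are subtracted.

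Section 2 sets up the limit experiment. Section 3 states the results, Section 4 returns to the data example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model Framework and Focused Rules

Consider
$$Y=\eta(Z^T\alpha)+X^T\beta+\varepsilon,\qquad \|\alpha\|=1. \tag{2.1}$$
Let $\gamma\in\mathbb R^q$ collect the uncertain entries of $(\alpha,\beta)$, and let $\vartheta$ be local coordinates for the remaining free parameters. Submodel $S\subset\{1,\dots,q\}$ sets $\gamma_j=0$ for $j\notin S$. The *narrow* model is $S=\emptyset$, and the *full* model retains every coefficient.

Let $J^{-1}$ be the asymptotic covariance matrix of the full profile least squares estimator of $(\vartheta,\gamma)$, and let $K$ be its $\gamma$ block. Under local misspecification, $\gamma=K^{1/2}\delta/\sqrt n$ and
$$\sqrt n\,K^{-1/2}\hat\gamma_{\rm full}\xrightarrow{d}D\sim N(\delta,I_q).$$
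For a smooth focus $\mu(\vartheta,\gamma)$, Theorem 2 of Yu et al. (2013), written in the form of Hjort and Claeskens (2003), gives
$$\sqrt n(\hat\mu_S-\mu)\xrightarrow{d}\Lambda_0+\omega^T(P_SD-\delta). \tag{2.2}$$
Here $P_S$ is the orthogonal projection onto $K^{-1/2}\operatorname{span}\{e_j:j\in S\}$, and
$$\omega=K^{1/2}(\partial_\gamma\mu-J_{\gamma\vartheta}J_{\vartheta\vartheta}^{-1}\partial_\vartheta\mu).$$
The centred normal variable $\Lambda_0$ is independent of $D$ and is the same for all submodels.

No choice of weights affects $\Lambda_0$. We therefore consider linear combinations of $\gamma$, for which $\Lambda_0=0$ and $\omega$ ranges over $\mathbb R^q$. For other smooth foci, the rules constructed below apply unchanged, and the variance of $\Lambda_0$ is added to their risk.

A *rule* is a measurable family of estimators $T(\omega,D)$ of $\omega^T\delta$ such that $T(a\omega,D)=aT(\omega,D)$ for all real $a$. We often omit the argument $D$. A rule is a *model average* if
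$$T(\omega)=\sum_S w_S(\omega,D)\,\omega^TP_SD$$
with nonnegative weights summing to one. It is *coherent* if $T(\omega+\omega')=T(\omega)+T(\omega')$, that is, if $T(\omega)=\omega^T\hat\delta(D)$ for some $\hat\delta$.

A model average is coherent exactly when its weights can be chosen free of $\omega$. Indeed, if $\omega^T\hat\delta\le\max_S\omega^TP_SD$ for all $\omega$, then $\hat\delta$ lies in the convex hull of the points $P_SD$ by the separation theorem. The converse is immediate.

For $\|\omega\|=1$, the criterion of Yu et al. (2013) becomes
$$\mathrm{FIC}_S=\|P_S\omega\|^2+\big[\{\omega^T(I-P_S)D\}^2-\|(I-P_S)\omega\|^2\big]. \tag{2.3}$$
FIC selection minimizes (2.3). Smoothed FIC (S-FIC) replaces the bracket by its positive part and uses weights proportional to $\exp(-\mathrm{FIC}_S)$.

The *direct risk* at a unit vector $\omega$ is
$$R(T;\omega,\delta)=E_\delta\{T(\omega)-\omega^T\delta\}^2 .$$
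Write $\bar R(T;\delta)$ for its average over the unit sphere, and $R^*(T)$ for its supremum over $\omega$ and $\delta$. The *contrast risk* is
$$C(T;\delta)=\sup_{\omega\ne\omega'}\frac{E_\delta\{T(\omega)-T(\omega')-(\omega-\omega')^T\delta\}^2}{\|\omega-\omega'\|^2},\qquad C^*(T)=\sup_\delta C(T;\delta).$$
Both risks equal one for the full model. Taking $\omega'=0$ shows that $C^*\ge R^*$, and equality holds for coherent rules. Throughout, $N$ denotes a standard normal variable.

## 3 Contrast Risk and Frequentist Model Averaging

### 3.1 Focused Information Criterion

Focusing is attractive because the narrow model is unbiased whenever $\omega^T\delta=0$, however large $\delta$ is. Let $\rho_T(r)$ be the rotation-invariant average of $R(T;\omega,\delta)$ over pairs with $\|\omega\|=1$, $\|\delta\|=r$ and $\omega^T\delta=0$. Any gain at such foci is paid for in contrasts.

**Theorem 1** *Let $q\ge2$.*

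*(a) For every rule and every $r>0$,*
$$\sup_{\|\delta\|=r}C(T;\delta)\ \ge\ r^2\big\{1-\sqrt{\rho_T(r)}\big\}_+^2 .$$

*(b) For FIC selection and for S-FIC, over any candidate list containing the narrow and full models, $R^*(T)<\infty$ and $\lim_{r\to\infty}\rho_T(r)<1$. Hence the supremum in (a) grows at least like $r^2$, and $C^*(T)=\infty$.*

Part (a) is sharp up to an additive constant. For $0\le a\le1$, the rule $a\,\omega^TD$ has $\rho_T(r)=a^2$ and contrast risk $a^2+(1-a)^2r^2$.

### 3.2 Optimal Weights for Contrasts

The next result shows that focus-dependent weights cannot improve on coherent rules in contrast risk or in average risk.

**Theorem 2** *Let $T$ be a rule with $\bar R(T;\delta)<\infty$ for some $\delta$. Define*
$$\hat\delta(D)=E_G\{G\,T(G,D)\},\qquad T^\circ(\omega)=\omega^T\hat\delta,$$
*where $G\sim N(0,I_q)$ is independent of $D$. Then, for every $\delta$,*
$$C(T^\circ;\delta)\le C(T;\delta),\qquad \bar R(T^\circ;\delta)\le\bar R(T;\delta).$$

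The second inequality is the projection principle familiar from forecast reconciliation (Panagiotelis et al., 2021). The first shows that this projection also respects the worst contrast.

We now require a gain only under the narrow model. For $0<\rho<1$, define
$$V_q(\rho)=\inf\{C^*(T):\ \bar R(T;0)\le\rho\},$$
where the infimum is over all rules. For $\theta>0$, let
$$g_\theta(w)=\frac1{1+e^{\theta w-\kappa(\theta)}},$$
where $\kappa(\theta)$ is the unique solution of $E\{1-g_\theta(N)\}^2=\rho$. Put
$$c(\rho)=\max_{\theta>0}\ \theta\,E\,g_\theta(N+\theta)^2. \tag{3.1}$$

**Theorem 3** *Fix $0<\rho<1$.*

*(a) The maximum in (3.1) is attained at some $\theta_*$, and $c(\rho)\ge(1-\sqrt\rho)^2/\sqrt{2e}$.*

*(b) As $q\to\infty$,*
$$V_q(\rho)=\{c(\rho)+o(1)\}\sqrt{2q}.$$

*(c) For any $K$, this value is attained by the focus-free average of the narrow and full models with*
$$w_{\rm narrow}=\Big[1+\exp\Big\{\theta_*\frac{\|D\|^2-q}{\sqrt{2q}}-\kappa_q\Big\}\Big]^{-1}. \tag{3.2}$$
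*Here $\kappa_q$ is chosen so that every unit focus has risk $\rho$ at $\delta=0$, and $\kappa_q\to\kappa(\theta_*)$.*

The statistic $\|D\|^2$ is the Wald statistic for the uncertain coefficients. Smoothed AIC for the same two models has $w_{\rm narrow}=[1+\exp\{(\|D\|^2-2q)/2\}]^{-1}$. At $\|\delta\|^2=q/2$ this weight tends to one, so its worst-case risk is at least of order $q$. The optimal weight keeps the logistic form, but lowers the penalty from $2q$ to $q+O(\sqrt q)$ and the slope from $1/2$ to $\theta_*/\sqrt{2q}$.

Theorem 3 also measures the value of focusing. Since $R^*=C^*$ for coherent rules, every focus-free procedure with $\bar R(T;0)\le\rho$ has $R^*\ge\{c(\rho)+o(1)\}\sqrt{2q}$. Compare the focused rule
$$T(\omega)=\omega^TD\;1\{|\omega^TD|>h\|\omega\|\},\qquad E\big(N^21\{|N|>h\}\big)=\rho. \tag{3.3}$$
It has risk $\rho$ whenever $\omega^T\delta=0$. It differs from $\omega^TD$ by at most $h\|\omega\|$, so $R^*\le(1+h)^2$ for every $q$.

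The gap widens if gains are also required under larger submodels.

**Theorem 4** *Suppose that $K$ is diagonal and all $2^q$ submodels are candidates. Let $0<\rho<1$ and $0\le k<q$. Consider coherent rules with $R(T;\omega,\delta)\le\rho$ whenever $\delta$ has at most $k$ nonzero entries and $\omega$ vanishes on those entries. There are constants $c_1,c_2>0$, depending only on $\rho$, such that*
$$c_1(\sqrt q+k)\le\inf R^*(T)\le c_2(\sqrt q+k).$$
*The upper bound is achieved by a model average.*

Rule (3.3) meets this requirement for all $k$ at once, with bounded direct risk.

### 3.3 The Incoherence Needed for Bounded Risk

One might hope to keep the benefit of focusing with a rule that is nearly additive. We measure the failure of additivity by
$$\Delta(T)=\sup_{\delta,\omega,\omega'}\frac{|E_\delta\{T(\omega)-T(\omega')-T(\omega-\omega')\}|}{\|\omega\|+\|\omega'\|+\|\omega-\omega'\|}.$$
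This is the expected disagreement between two ways of estimating a contrast, divided by the sum of three full-model standard errors. Its least possible value is the maximum bias in a scalar problem.

**Theorem 5** *For finite nonnegative $\rho$, $M$ and $B$, the following are equivalent.*

*(i) There is a measurable $m:\mathbb R\to\mathbb R$ with*
$$E\,m(N)^2\le\rho,\qquad \sup_tE\{m(t+N)-t\}^2\le M,\qquad \sup_t|E\,m(t+N)-t|\le B.$$

*(ii) For some $q\ge2$, there is a rule with $R^*\le M$, $\Delta\le B$, and $R(T;\omega,\delta)\le\rho$ whenever $\omega^T\delta=0$.*

*(iii) For infinitely many $q$, there is a rule with $R^*\le M$, $\Delta\le B$ and $\bar R(T;0)\le\rho$.*

*When these conditions hold, one rule satisfies (ii) and (iii) for every $q$, and*
$$B\ \ge\ B_0(\rho):=\sup_{t>0}\big\{t-\sqrt{\rho\sinh(t^2)}\big\}.$$
*The number $B_0(\rho)$ is positive for $\rho<1$.*

For example, FIC selection between the narrow and full models has $\rho=E(N^21\{N^2>2\})\approx0.572$. Every rule with finite $R^*$ that matches this gain whenever $\omega^T\delta=0$ has $\Delta>0.17$, already for $q=2$.

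## 4 Real Data Example

The semen quality analysis of Yu et al. (2013, Tables 2 and 3) has $q=5$. Their foci $\mu_2$ and $\mu_3$ are predictions that differ only in monobutyl phthalate exposure, so that $\mu_3-\mu_2=0.538\,\beta_2$.

| Method | $\hat\mu_2$ | $\hat\mu_3$ | Difference |
|---|---|---|---|
| Full model | 0.0239 | −0.0117 | −0.0356 |
| Submodel "134", selected for $\mu_2$ | 0.0339 | 0.0339 | 0 |
| Submodel "1", selected for $\mu_3$ | −0.0070 | −0.0070 | 0 |
| FIC applied to each focus | 0.0339 | −0.0070 | −0.0409 |

The full-model standard error of the contrast is $0.538\times0.0459\approx0.025$. Subtracting the two FIC estimates thus produces an apparent effect of about 1.7 standard errors from two models that both set $\beta_2=0$. It arises mainly because race enters one model and not the other.

The individual predictions involve $\eta$ and are not covered by (2.2), so the example only illustrates the mechanism. It suggests two ways to proceed: treat the contrast as a focus in its own right, or use common weights for all predictions that will be compared.

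## 5 Discussion

A procedure cannot combine a fixed gain under the narrow model, worst-case risk bounded in $q$, and additivity across foci. Any two of these are available. The full model gives up the gain, the weights (3.2) give up bounded risk at the smallest asymptotic cost, and rule (3.3) gives up additivity.

All risks here are those of the limit distribution. In Theorem 3, $q$ grows after $n$, and we do not treat sequences in which they grow together. Theorems 1, 2 and 4, and the equivalence of (i) and (ii) in Theorem 5, hold at finite $q$. The exact value of $V_q(\rho)$ for small $q$ remains open, as do Theorem 4 for general $K$ and the treatment of foci involving the link function.

## Appendix: Proofs of Theorems

### A.1 Assumptions and Preliminaries

To obtain (2.2), we assume the conditions of Theorem 2 of Yu et al. (2013) and that $J$ is nonsingular. A model average then converges to the corresponding rule if its limiting weights are almost everywhere continuous in $D$. The proofs below use only $D\sim N(\delta,I_q)$.

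The lower bounds draw on three classical ideas: averaging over a compact group, change-of-measure inequalities as in Low (1995) and Brown and Low (1996), and spherical mixtures as in Ingster and Suslina (2003).

*Symmetrization.* Let $O$ be a Haar-distributed orthogonal matrix, and put $\bar T(\omega,D)=E_O\,T(O\omega,OD)$. In each use below, the relevant risks are finite, so the integral exists for almost every $D$. We set $\bar T=0$ elsewhere. Then $\bar T(O\omega,OD)=\bar T(\omega,D)$.

By Jensen's inequality, the risk of $\bar T$ is at most the rotation average of the risk of $T$. Likewise, symmetrization does not increase $\Delta$ or $\sup_{\|\delta\|=r}C(\cdot\,;\delta)$. Write $b(\omega,\delta)=E_\delta\bar T(\omega)-\omega^T\delta$.

*A change of measure.* If $\delta_j=0$ and $E_\delta f^2\le\rho$, the Cauchy–Schwarz inequality gives
$$\tfrac12\big(E_{\delta+te_j}f-E_{\delta-te_j}f\big)=E_\delta\{f\,e^{-t^2/2}\sinh(tD_j)\}\le\sqrt{\rho\sinh(t^2)}. \tag{A.1}$$
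Since $\sinh(t^2)\sim t^2$ as $t\to0$, we have $B_0(\rho)>0$ for $\rho<1$.

*Spherical mixtures.* For $u$ uniform on the unit sphere of $\mathbb R^q$, let
$$F_q(y)=E\,e^{\sqrt y\,u_1}=\sum_{j\ge0}\frac{y^j}{4^j\,j!\,(q/2)_j},\qquad y\ge0,$$
where $(a)_j$ is the rising factorial. Comparing coefficients gives
$$F_{q+2}\le F_q\le e^{y/(2q)},\qquad F_q'=\frac{F_{q+2}}{2q},\qquad F_q-F_{q+2}=\frac{y\,F_{q+4}}{q(q+2)}.$$
Hence $1-y/q^2\le F_{q+2}/F_q\le1$ and $F_{q+4}/F_q=1+O(y/q^2)$. Integrating $F_q'/F_q$ yields, for $y\le q^2$,
$$\log F_q(y)=\frac y{2q}-\frac{y^2}{4q^3}\Big\{1+O\Big(\frac1q+\frac y{q^2}\Big)\Big\}. \tag{A.2}$$

### A.2 Proof of Theorem 1

(a) Let $C$ be the supremum, which we may assume finite. Put
$$\delta_s=r(e_1\sin s+e_2\cos s),\qquad \omega_s=e_1\cos s+e_2\sin s.$$
The pairs $(e_1,\delta_s)$ and $(\omega_s,\delta_0)$ have the same norms and inner product. Thus $b(e_1,\delta_s)=b(\omega_s,\delta_0)$, and
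$$|b(e_1,\delta_s)-b(e_1,\delta_0)|\le\sqrt C\,\|\omega_s-e_1\|\le\sqrt C\,|s|.$$
We have $E_{\delta_0}\bar T(e_1)^2\le\rho_T(r)$, and the Gaussian likelihood ratio is differentiable in $L^2(P_{\delta_0})$. Therefore
$$\frac d{ds}\,b(e_1,\delta_s)\Big|_{s=0}=r\big[E_{\delta_0}\{\bar T(e_1)D_1\}-1\big]\le-r\big\{1-\sqrt{\rho_T(r)}\big\}.$$
The last two displays prove (a).

(b) Let $\|\omega\|=1$ and $y_S=\omega^T(I-P_S)D$. With or without truncation, $\mathrm{FIC}_S\ge y_S^2-1$, and the full model has criterion value one. So the selected model has $y_S^2\le2$, and the smoothed weights satisfy $w_S\le e^{2-y_S^2}$. In both cases $|T(\omega)-\omega^TD|$ is bounded by a constant depending only on $q$. This gives $R^*<\infty$.

Let $(\omega,v)$ be a uniformly distributed orthonormal pair, and write $D=rv+\xi$ with $\xi\sim N(0,I_q)$. If $0<|S|<q$, then $P_S$ is not a multiple of the identity. Hence $P_Sv$ is almost surely not parallel to $v$, and $\omega^TP_Sv\ne0$ almost surely. For these submodels $|y_S|\to\infty$ as $r\to\infty$, so only the narrow and full models retain weight.

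With $N=\omega^T\xi$, it follows that $T(\omega)\to N\{1-g(N)\}$ almost surely. Here $g(x)=1\{x^2<2\}$ for selection, and $g(x)=[1+\exp\{(x^2-1)_+-1\}]^{-1}$ for S-FIC. Dominated convergence gives
$$\rho_T(r)\to E\big[N^2\{1-g(N)\}^2\big]<1. \qquad\blacksquare$$

### A.3 Proof of Theorem 2

By homogeneity, $E_GT(G,D)^2<\infty$ for almost every $D$, so $\hat\delta$ is well defined. Fix $\delta$ and put $e(\omega)=T(\omega)-\omega^T\delta$. Then $\hat\delta-\delta=E_G\{G\,e(G)\}$.

The coordinates of $G$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\hat\delta-\delta\|^2\le E_G\,e(G)^2$. Taking expectations and dividing by $q=E\|G\|^2$ proves the second assertion.

For the first, suppose $C=C(T;\delta)<\infty$. Let $\|u\|=1$ and $E_\delta f^2\le1$. The function $H(\omega)=E_\delta\{e(\omega)f\}$ is Lipschitz with constant $\sqrt C$. Fubini's theorem and Gaussian integration by parts give
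$$E_\delta\{u^T(\hat\delta-\delta)f\}=E_G\{u^TG\,H(G)\}=E_G\{u^T\nabla H(G)\}\le\sqrt C.$$
Taking suprema over $f$ and $u$ completes the proof. $\blacksquare$

### A.4 Proof of Theorem 3

*Step 1: the scalar problem.* The expectation $E\{1-(1+e^{\theta N-\kappa})^{-1}\}^2$ is jointly continuous in $(\theta,\kappa)$. It decreases strictly from one to zero as $\kappa$ increases. Thus $\kappa(\theta)$ exists, is unique and is continuous.

Put $\ell(w)=e^{\theta w-\theta^2/2}$ and $\lambda=e^{\kappa(\theta)-\theta^2/2}$. Then $g_\theta=\lambda/(\lambda+\ell)$ minimizes $\ell g^2+\lambda(1-g)^2$ pointwise, with minimum $\lambda\ell/(\lambda+\ell)$. Since $Eg(N+\theta)^2=E\{\ell(N)g(N)^2\}$, the function $g_\theta$ minimizes $Eg(N+\theta)^2$ subject to $E\{1-g(N)\}^2\le\rho$. Moreover,
$$E\,g_\theta(N+\theta)^2=E\frac{\lambda\ell(N)}{\lambda+\ell(N)}-\lambda\rho. \tag{A.3}$$

Define $f_\theta(x)=x\,Eg_\theta(N+x)^2$ for $x>0$. The minimizing property gives
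$$f_x(x)\le f_\theta(x)\quad\text{for all }x,\theta>0. \tag{A.4}$$
The function $x\mapsto f_x(x)$ is positive and continuous. It is bounded by $x$ and by $f_1(x)$, and the latter tends to zero at infinity. Hence it attains its maximum $c(\rho)$ at some $\theta_*$.

By (A.4) and maximality, $f_x(x)\le f_{\theta_*}(\theta_*)\le f_x(\theta_*)$. The mean value theorem gives $(x-\theta_*)f_x'(\tilde x)\le0$ for some $\tilde x$ between $x$ and $\theta_*$. The derivative $f_\theta'(x)$ is jointly continuous. Letting $x\to\theta_*$ from each side therefore shows that $f_{\theta_*}'(\theta_*)=0$.

The function $g_{\theta_*}^2$ is log-concave, and a convolution of log-concave functions is log-concave (Prékopa, 1973). Thus $f_{\theta_*}$ is log-concave, and its stationary point is a global maximum:
$$\sup_{x>0}\ x\,E\,g_{\theta_*}(N+x)^2=c(\rho). \tag{A.5}$$

Finally, $Eg_\theta(N)\ge1-\sqrt\rho$ and $E\,\ell(N)^{-1}=e^{\theta^2}$. The Cauchy–Schwarz inequality gives $Eg_\theta(N+\theta)^2\ge(1-\sqrt\rho)^2e^{-\theta^2}$. Taking $\theta=1/\sqrt2$ proves (a).

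*Step 2: the lower bound.* By Theorem 2, it suffices to consider $T(\omega)=\omega^T\hat\delta$ with $E_0\|\hat\delta\|^2\le q\rho$. Put $a(D)=\hat\delta^TD/\|D\|^2$, so that
$$E_0\{a^2\|D\|^2/q\}\le\rho.$$
Take $\theta=\theta_*$ and $r^2=\theta\sqrt{2q}$. Draw $u$ uniformly from the unit sphere, set $\delta=ru$, and use $u$ as the focus.

With $y=r^2\|D\|^2$, the marginal likelihood ratio of $D$ relative to $P_0$ is $L=e^{-r^2/2}F_q(y)$. Differentiating in $D$ gives
$$E(u\mid D)=\frac{r\,F_{q+2}(y)}{q\,F_q(y)}\,D.$$
Hence $E(u^T\hat\delta\mid D)=r\,aA$, where $A=\|D\|^2F_{q+2}(y)/\{qF_q(y)\}$. Conditional Jensen's inequality yields
$$C^*(T)\ge E(u^T\hat\delta-r)^2\ge r^2E_0\{L(1-aA)^2\}.$$
Let $\lambda$ be as in Step 1, and put $\lambda_D=\lambda\|D\|^2/q$. Adding the constraint and minimizing pointwise in $a$, we obtain
$$\frac{C^*(T)}{r^2}+\lambda\rho\ \ge\ E_0\{L(1-aA)^2+\lambda_Da^2\}\ \ge\ E_0\frac{L\lambda_D}{LA^2+\lambda_D}. \tag{A.6}$$
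The right side does not depend on $T$.

Under $P_0$, the statistic $W=(\|D\|^2-q)/\sqrt{2q}$ converges in distribution to $N$, and $y=O_p(q^{3/2})$. Thus $A\to1$ and $\lambda_D\to\lambda$ in probability. By (A.2),
$$\log L=\theta W-\theta^2/2+o_p(1).$$
Fatou's lemma in (A.6), followed by (A.3), gives $\liminf V_q(\rho)/\sqrt{2q}\ge c(\rho)$.

*Step 3: the upper bound.* Write (3.2) as $g(W)$, so that $\hat\delta=\{1-g(W)\}D$. At $\delta=0$, every unit focus has risk
$$E_0\big[\{1-g(W)\}^2\|D\|^2/q\big].$$
This is a continuous, strictly decreasing function of the intercept, with range $(0,1)$. It converges pointwise to the function in Step 1. Hence $\kappa_q$ exists and tends to $\kappa(\theta_*)$.

For any unit vector $u$,
$$u^T(\hat\delta-\delta)=\{1-g(W)\}\,u^T(D-\delta)-g(W)\,u^T\delta.$$
With $x=\|\delta\|^2/\sqrt{2q}$, Minkowski's inequality gives
$$C(T;\delta)^{1/2}\le1+(2q)^{1/4}\{x\,E_\delta g(W)^2\}^{1/2}. \tag{A.7}$$
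Consider any sequence of parameters $\delta$, and pass to a subsequence along which $x\to x_0\in[0,\infty]$.

If $x_0<\infty$, then $W\xrightarrow{d}N+x_0$. By (A.5), the limit of $x\,E_\delta g(W)^2$ is at most $c(\rho)$.

If $x_0=\infty$, use $E_\delta W=x$ and $\operatorname{Var}_\delta W\le1+3x/\sqrt q$. Chebyshev's inequality gives
$$x\,E_\delta g(W)^2\le x\,g(x/2)^2+\frac4x+\frac{12}{\sqrt q}\to0.$$
Thus (A.7) implies $\limsup C^*(T)/\sqrt{2q}\le c(\rho)$, which proves (b) and (c). $\blacksquare$

### A.5 Proof of Theorem 4

*Lower bound.* Let $\sigma$ have independent random signs in its first $k+1$ coordinates and zeros elsewhere. Set $\delta=t\sigma$. Deleting any nonzero coordinate $j$ leaves $k$ nonzero entries, and at that parameter $E\hat\delta_j^2\le\rho$. By (A.1),
$$E_\sigma\{\sigma_j(E_{t\sigma}\hat\delta_j-t\sigma_j)\}\le\sqrt{\rho\sinh(t^2)}-t.$$
Sum over $j$, use the focus $\sigma/\sqrt{k+1}$, and optimize over $t$. This gives $R^*\ge(k+1)B_0(\rho)^2$.

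Theorem 3 gives a lower bound of order $\sqrt q$ for large $q$. The remaining values of $q$ are covered by $R^*\ge B_0(\rho)^2$.

*Upper bound.* Let $\psi_j$ be $D_j$ clipped to $[-h,h]$, and define
$$U=\sum_j\big(1-\sqrt2\,e^{-D_j^2/2}\big),\qquad \mathcal E=\{U\le k+A\sqrt q\},\qquad \hat\delta=D-1_{\mathcal E}\,\psi .$$
The constants $h$ and $A$ are chosen below. Each $\hat\delta_j$ lies between $0$ and $D_j$. Since $K$ is diagonal, the points $P_SD$ are the vertices of this box, so $\hat\delta$ is a model average. Also,
$$E_\delta U=Q(\delta):=\sum_j(1-e^{-\delta_j^2/4}),\qquad \operatorname{Var}_\delta U\le q/2.$$

Suppose $\delta$ has at most $k$ nonzero entries and the unit vector $\omega$ vanishes on them. Then $Q\le k$, so $P(\mathcal E^c)\le1/(2A^2)$. The variables $\psi_j$ on the support of $\omega$ are independent and symmetric, which gives $E(\omega^T\psi)^4\le3$. Writing $\hat\delta=(D-\psi)+1_{\mathcal E^c}\psi$, we get
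$$R(T;\omega,\delta)^{1/2}\le\{E(|N|-h)_+^2\}^{1/2}+\{3/(2A^2)\}^{1/4}.$$
Choose $h$ and $A$, depending only on $\rho$, to make this at most $\sqrt\rho$.

For arbitrary $\delta$, we have $\operatorname{Var}\psi_j\le1$ and $|E\psi_j|\le\min(|\delta_j|,h)$. Hence $\|E\psi\|^2\le c_hQ$ for a constant $c_h$, and every unit $\omega$ satisfies
$$R(T;\omega,\delta)^{1/2}\le2+\{c_h\,Q\,P(\mathcal E)\}^{1/2}.$$
If $Q\le2(k+A\sqrt q)$, this is the required bound. Otherwise Chebyshev's inequality gives $Q\,P(\mathcal E)\le2q/Q\le\sqrt q/A$, which also suffices. $\blacksquare$

### A.6 Proof of Theorem 5

*(i) implies (ii) and (iii).* Replacing $m$ by its odd part preserves (i). Set
$$T(\omega)=\|\omega\|\,m(\omega^TD/\|\omega\|).$$
The risk bounds follow directly. The bias at $\omega$ is at most $B\|\omega\|$ in absolute value, and the targets are additive. Hence $\Delta\le B$ for every $q$. Applying (A.1) to $m$ gives $B\ge B_0(\rho)$.

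*A bias inequality.* Now let $q\ge2$, and suppose $R^*(T)\le M$ and $\Delta(T)\le B$. For a unit vector $\omega$, the bias of $\bar T$ depends only on $t=\omega^T\delta$ and $v=\|\delta-t\omega\|$. Denote it by $b_{t,v}$. Homogeneity gives $b_{-t,v}=-b_{t,v}$.

For $v>0$, put $r=(t^2+v^2)^{1/2}$ and choose
$$\delta=re_1,\qquad \omega=(te_1+ve_2)/r,\qquad \omega'=(-te_1+ve_2)/r.$$
The biases at $\omega$ and $\omega'$ are $b_{t,v}$ and $-b_{t,v}$. Since $\|\omega-\omega'\|=2|t|/r$, the bias at $\omega-\omega'$ is at most $2\sqrt M|t|/r$ in absolute value. The bound on $\Delta$ therefore implies
$$|b_{t,v}|\le B+(\sqrt M+B)\,|t|/v. \tag{A.8}$$

Let $m_v(x)$ be the expectation of $\bar T(e_1,D)$ when $D_1=x$ and the other coordinates are independent normals with unit variance and means $(v,0,\dots,0)$. As an estimator of $t$, the function $m_v$ has bias $b_{t,v}$ and risk at most $M$.

*Passing to a limit.* Let $\phi$ be the standard normal law. The functions satisfying the first two inequalities in (i) form a bounded convex subset of $L^2(\phi)$. This set is closed by Fatou's lemma, and hence weakly compact. For each $t$, the map $m\mapsto Em(t+N)$ is weakly continuous, because $e^{tx-t^2/2}\in L^2(\phi)$.

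To prove (i), it thus suffices to find a sequence in this set whose absolute bias has upper limit at most $B$ at each fixed $t$.

*(ii) implies (i).* Here $Em_v(N)^2\le\rho$ for every $v$. Let $v\to\infty$ and apply (A.8).

*(iii) implies (i).* For each $q$ in the sequence, take the function $m_0$. Since $E_0\bar T(e_1)^2\le\rho$, it belongs to the set above.

The estimator $\bar T(e_1,D)$ is invariant under rotations of $D_{-1}=(D_2,\dots,D_q)$. Consequently,
$$b_{t,v}-b_{t,0}=E_0\{\bar T(e_1)\,e^{tD_1-t^2/2}(L_v-1)\},\qquad L_v=e^{-v^2/2}F_{q-1}(v^2\|D_{-1}\|^2).$$
We have $E_0L_v=1$ and $E_0L_v^2=F_{q-1}(v^4)\le e^{v^4/(2q-2)}$. The variable $L_v$ is independent of $D_1$, so
$$|b_{t,v}-b_{t,0}|\le\sqrt\rho\;e^{t^2/2}\big\{e^{v^4/(2q-2)}-1\big\}^{1/2}.$$
Take $v=q^{1/8}$. Together with (A.8), this gives $\limsup_q|b_{t,0}|\le B$ for every $t$. $\blacksquare$
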